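# Tight Space Bounds for Stochastic Multi-armed Bandits without a Free Clock

Claude

*Autonomous unpublished manuscript*

## Abstract

Liau, Price, Song and Yang showed that $O(1)$ words of space suffice for near-optimal gap-dependent regret in a stochastic bandit with $K$ arms. We determine the constant. Consider randomized algorithms that know the horizon $T$ and are charged for everything they store, including any clock. For large $T$ and $2\le K\le T/\log^3T$, the number of bits necessary and sufficient for their regret bound is

$$\min\Big\{2\log_2K+\tfrac12\log_2T,\ \ 2\log_2T-\log_2K\Big\}\pm O(\log\log T).$$

The lower bound already holds for Bernoulli arms with means in $[1/4,3/4]$. In the same model, when $K\le T^{1/5}$, worst-case regret $\widetilde O(\sqrt{KT})$ takes $\widetilde\Theta(K^{3/2}\sqrt T)$ memory states.

## 1 Introduction

We study how little memory a stochastic bandit algorithm can use. The algorithm makes $T$ pulls among $K$ arms, and each pull of arm $i$ returns an independent reward in $[0,1]$ with mean $\mu_i$. Let $\mu_*$ be the largest mean, let $\Delta_i=\mu_*-\mu_i$, and let $\Delta$ be the smallest positive gap. Put

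$$H=\sum_{i:\Delta_i>0}\frac1{\Delta_i},\qquad U=\sum_{i:\Delta_i>0}\frac1{\Delta_i}\log\frac{2\Delta_i}{\Delta}\,\log T .$$

UCB has regret $O(H\log T)$ and keeps a record for every arm (Auer et al., 2002). Liau et al. (2018) obtained regret $O(U)$ with a constant number of words. (The factor 2 inside the logarithm keeps the term of the second-best arm from vanishing.)

Their algorithm stores several arm indices, empirical means and counters. Which of these are needed? Storing fewer arms and storing fewer bits are different goals, so lower bounds on arm memory do not answer this question. We count the *states* of the algorithm, meaning the possible contents of its whole memory. An algorithm with $S$ states uses $\log_2S$ bits.

**Our techniques.** A natural way to compare arms at precision $\epsilon$ uses three registers:

- the arm under examination, with $K$ values;
- a counter, with about $1/\epsilon$ values;
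- a reference, which is either a second arm ($K$ values) or an estimate of $\mu_*$ (about $1/\epsilon$ values).

These three registers turn out to suffice. The main work is to show that their sizes must multiply. An algorithm could try to share a counter among many pairs of arms, or to forget its reference and find it again later.

We hide two good arms $i,j$ among $K-2$ poor ones. The probability that the algorithm settles on $j$ must fall sharply as $\mu_i$ passes $\mu_j$, and we bound its derivative. Few states can lead directly from $i$ to a typical $j$, and each of them adds at most $1$ to the derivative. From the remaining states, reaching $j$ costs regret. We group these trips by their cost and by how much they change the chance of settling on $j$. A determinant inequality then shows that the groups, over all $j$, draw on one common supply of states. This gives the following result.

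**Theorem 1.1.** *Let $K\ge2$ and $\Delta_0\in[0,1/4]$, and set*

$$\epsilon=\max\Big\{\Delta_0,\ \frac1{\sqrt T},\ \frac KT\Big\},\qquad S^*=K\cdot\frac1\epsilon\cdot\min\Big\{K,\frac1\epsilon\Big\}.$$

*Algorithms are as in Definition 3.1: they may be randomized and may depend on $K,T,\Delta_0$, but have no free clock.*

*(I) If $T\ge K$, some algorithm with $O(S^*\log^4T)$ states has regret $O(U)$ on every instance with $\Delta\ge\Delta_0$.*

*(II) Let $\rho\ge1$ and $T\ge16\rho K$. Suppose an algorithm has regret at most $\rho H$ on every Bernoulli instance with means in $[1/4,3/4]$ and $\Delta\ge\Delta_0$. Then it has $\Omega\big(S^*/(\rho^{5/2}\log^7T)\big)$ states.*

Regret never exceeds $T$, and $\min\{U,T\}=O(H\log^2T)$. So part (II) applies to the guarantee of Liau et al. with $\rho=O(\log^2T)$. With no promise on the gap ($\Delta_0=0$), we have

$$S^*=\min\{K^2\sqrt T,\ T^2/K\},$$

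which gives the formula in the abstract. Measured in words of $\log_2T$ bits, the requirement is half a word at $K=2$. It peaks at a word and a half at $K=\sqrt T$, and falls toward one word as $K$ approaches $T$.

The same method applies to worst-case regret.

**Theorem 1.2.** *In the same model, let $2\le K\le R\le T/720$. An algorithm with regret at most $R$ on every Bernoulli instance has*

$$\Omega\left(\min\left\{\frac{K^2T}{R},\ \frac{K^{3/2}T^2}{R^{5/2}\log^7T}\right\}\right)$$

*states. If also $R\ge\sqrt{KT\log T}$, then $O(K^2T\log^4T/R)$ states suffice for regret $O(R)$ on every instance.*

For $\sqrt{KT\log T}\le R\le\min\{T^{2/3}K^{-1/3},T/720\}$, the trade-off is therefore $S\cdot R=\widetilde\Theta(K^2T)$. For $K\le T^{1/5}$, regret $\widetilde O(\sqrt{KT})$ takes $\widetilde\Theta(K^{3/2}\sqrt T)$ states.

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 gives the algorithm. Section 5 proves a lower bound for instances with two good arms, and Section 6 derives both theorems. Appendix A examines how tight the lower bound is on those instances.

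## 2 Related Works

The closest work is that of Liau et al. (2018). Our algorithm keeps their plan of scanning the arms at geometrically finer precision and ruling out poor arms early. They prove no lower bound, but conjecture that a further logarithmic factor in the regret is unavoidable in constant space. Our space bound does not depend on that conjecture, since it holds for every polylogarithmic $\rho$.

Hellman and Cover (1970) and Cover and Hellman (1970) treated testing and two-armed bandits with time-invariant finite memory. Their argument shows that resolving a gap of $\epsilon$ takes $\Omega(1/\epsilon)$ states, and Lemma 5.2 is a differential form of it. Applied arm by arm it gives $\Omega(K/\epsilon)$ states, the strongest bound we know how to obtain from earlier work. Theorem 1.1 supplies the missing factor $\min\{K,1/\epsilon\}$, up to logarithms.

Leighton and Rivest (1986) showed that estimating a coin's bias to within $\epsilon$ takes $\Omega(1/\epsilon^2)$ states. We borrow their idea of using the tree theorem to obtain polynomials with nonnegative coefficients. Berg et al. (2023) survey this area, including the role of a clock, which changes the problem considerably (Cover, 1968). Liu and Halpern (2020) proposed bandit automata that use a bounded counter to compare an arm with either an aspiration level or a stored arm. These are the two kinds of reference that we use.

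Other work limits the number of stored arms (Roy Chaudhuri and Kalyanakrishnan, 2020). Lower bounds in that line also restrict the passes over a stream of arms (Maiti et al., 2021; Agarwal et al., 2022; Li et al., 2023). Huang et al. (2026) count bits and show that near-minimax regret with $W$ bits takes $\Omega(K/W)$ batches. Our algorithms may pull any arm at any time and may adapt after every pull.

## 3 Preliminary

**Notations.** Logarithms are natural unless a base is shown. We write $f\lesssim g$ when $f\le Cg$ for an absolute constant $C$. Tildes hide powers of $\log T$. We put $\sigma(\theta)=e^\theta/(1+e^\theta)$.

### 3.1 Problem Formulations

Throughout, $K\ge2$ and the best arm is unique, so $H\ge K-1$. *Regret* means $\sum_i\Delta_i\,\mathbb E[N_i]$, where $N_i$ counts the pulls of arm $i$ in the first $T$ steps.

**Definition 3.1.** An *algorithm with $S$ states* consists of a set $\Omega$ of size $S$, an initial distribution, a map $\mathrm{arm}:\Omega\to[K]$, and a stochastic matrix $P_x$ on $\Omega$ for each reward $x$. In state $s$ it pulls $\mathrm{arm}(s)$, observes $x$, and moves to a state drawn from $P_x(s,\cdot)$.

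We write $\Omega_i$ for the states that pull arm $i$, and $\Omega_J=\bigcup_{i\in J}\Omega_i$.

The definition covers any word-RAM program with fresh random bits: its state is the memory content at the moment of a pull. A time counter is part of that memory, as in Liau et al. Since the algorithm may depend on $T$, our lower bounds also apply when $T$ is unknown.

### 3.2 Standard Facts

**Fact 3.2 (Gambler's ruin).** A walk starts at $0$, steps up with probability $p$ and down otherwise, and stops at $\pm h$. It stops at $h$ with probability $\sigma\big(h\log\frac p{1-p}\big)$. Its expected length is at most $h^2$.

**Fact 3.3 (Matrix-tree theorem; see Chaiken, 1982).** The determinant of a square matrix $X$ is a polynomial with nonnegative coefficients in the numbers $-X_{ab}$ ($a\ne b$) and the row sums of $X$. Each monomial takes one factor from each row.

**Fact 3.4 (Markov's inequality for polynomials; see Borwein and Erdélyi, 1995).** A real polynomial $p$ of degree at most $N$ satisfies $\max_{[0,b]}|p'|\le(2N^2/b)\max_{[0,b]}|p|$.

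## 4 An Algorithm with Three Registers

**Theorem 4.1.** *Let $T\ge K$ and $1/T\le\epsilon\le1$. Algorithm 1 can be run with $O\big(\frac K\epsilon\min\{K,\frac1\epsilon\}\log^4T\big)$ states. Its regret is at most*

$$O\big(\min\{U,\ K\epsilon^{-1}\log T\}\big)+T\max\{\Delta_i:\Delta_i<\epsilon\}.$$

The algorithm keeps a *reference* with mean $\nu$. If $K\le1/\epsilon$, the reference is an arm, initially arm 1. Otherwise it is the number $\nu$ itself, initially $0$.

For $|c|\le2$ and a power of two $\alpha\le1$, the procedure $\mathrm{Test}(i,c,\alpha)$ runs $\Theta(\log T)$ independent walks from $0$ to $\pm8/\alpha$. One step of a walk is made as follows.

- Pull arm $i$ and round the reward randomly to a bit $X$ with the same mean.
- Draw a bit $Y$ with mean $\nu$, pulling the reference if it is an arm.
- Step up with probability $\frac12+\frac18(X-Y-c-\frac\alpha2)$, and down otherwise.

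The test returns *high* if most walks end at the top, and *low* otherwise. It *errs* if it returns low when $\mu_i-\nu\ge c+\alpha$, or high when $\mu_i-\nu\le c$. In either case a walk ends on the wrong side with probability at most $e^{-2}$, by Fact 3.2. By Hoeffding's inequality we can make the error probability at most $T^{-2}$. The expected number of steps is $O(\alpha^{-2}\log T)$.

The procedure $\mathrm{Screen}(i,g)$ runs $\mathrm{Test}(i,-2\alpha,\alpha)$ for $\alpha=1,\frac12,\dots,g$. It *rejects* at the first low answer and *accepts* if there is none.

> **Algorithm 1** (parameter $\epsilon$)
>
> 1. Set $g\leftarrow1$.
> 2. **Exploration.** Set $n\leftarrow0$. For $i=1,\dots,K$, if $\mathrm{Screen}(i,g)$ accepts:
>    - set $n\leftarrow\min\{n+1,2\}$;
>    - while $\mathrm{Test}(i,g/4,g/4)$ is high, *raise* the reference. An arm reference is replaced by $i$. A numerical reference increases by $g/4$, capped at $1$.
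> 3. Set $g\leftarrow g/2$. If $n\ne1$ and $g>\epsilon/4$, return to step 2.
> 4. **Exploitation.** Scan the arms, and play forever the first one that $\mathrm{Screen}(i,g)$ accepts (arm 1 if there is none).

Call each scan in step 2 or 4 a *pass*, and let $\gamma=\max\{\epsilon,\Delta\}$.

**Lemma 4.2.** *As long as no test has erred, the following hold.*

1. *Throughout a pass with precision $g$, we have $\mu_*-g\le\nu\le\mu_*$, and there are at most four raises.*
2. *The best arm is accepted, and every accepted arm has $\Delta_i<3g$.*
3. *Every pass has $g>\gamma/12$.*
4. *The arm played forever has gap less than $\epsilon$.*

*Proof.* A rejected arm has $\mu_i<\nu-g$, and an accepted arm has $\mu_i>\nu-2g$. So statement 1 implies statement 2.

Statement 1 holds initially. A raise happens only when $\mu_i>\nu+g/4$, so it increases $\nu$ by at least $g/4$ and keeps $\nu\le\mu_*$. When the while loop of the best arm ends, $\nu>\mu_*-g/2$. This proves statement 1 by induction.

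An exploration pass with $g\le\Delta/3$ accepts only the best arm and ends exploration. Hence all exploration passes have $g>\Delta/6$ and $g>\epsilon/4$. The final pass halves $g$ once more, which gives statement 3.

If exploration ends with $g\le\epsilon/4$, statement 4 follows from statement 2. If it ends with $n=1$, every suboptimal arm was rejected at precision $2g$. Since $\nu$ never decreases, these arms satisfy $\mu_i<\nu-2g$ and are rejected again. ∎

*Proof of Theorem 4.1.* The arm $i$, the position of the walk and the reference take $K$, $O(1/\epsilon)$ and $O(\min\{K,1/\epsilon\})$ values. The variables $g$ and $\alpha$, the number of finished walks and the number of votes take $O(\log T)$ values each. The remaining control information is constant.

At most $T$ tests are started, so the regret after the first error contributes at most $1$ in expectation. Consider the tests up to that error.

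In a pass with precision $g$, arm $i$ is rejected by any screening test with $\alpha\le\Delta_i/3$, because then $\nu-\mu_i\ge\Delta_i-g\ge2\alpha$. It enters the while loop only if $\Delta_i<3g$, and then runs at most five tests there. So its tests have expected lengths summing to $O(\log T/\max\{g,\Delta_i\}^2)$. Each step costs at most $\Delta_i+g$, including the pull of the reference. Arm $i$ therefore accounts for regret $O(\log T/\max\{g,\Delta_i\})$ in this pass.

Let $\gamma_i=\max\{\Delta_i,\gamma\}$. Summing over the powers of two $g>\gamma/12$ bounds the regret of all tests by

$$O\Big(\sum_{i=1}^K\frac1{\gamma_i}\log\frac{2\gamma_i}{\gamma}\,\log T\Big).$$

Each term is $O(\epsilon^{-1}\log T)$. For a suboptimal arm, $\gamma_i\ge\Delta_i$ and $\gamma_i/\gamma\le\Delta_i/\Delta$, while the term of the best arm equals that of the second best. So the sum is also $O(U)$. Lemma 4.2(4) bounds the regret of exploitation. ∎

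Liau et al. identify ignorance of $\mu_*$ as the main obstacle, and this is what the third register pays for. If $\mu_*$ is built into the algorithm, step 4 alone suffices, with $\nu=\mu_*$ and $g\in(\epsilon/8,\epsilon/4]$. That uses $O(K\epsilon^{-1}\log^3T)$ states.

## 5 A Lower Bound from Two Good Arms

Let $\mathcal F(K,\eta)$ be the following family of Bernoulli instances. Two *good* arms have means in $[1/2,3/4]$ that differ by between $\eta$ and $2\eta$. The other arms are *poor* and have mean $1/4$.

**Theorem 5.1.** *Let $0<\eta\le1/24$ and $K\le R\le\eta T/30$. An algorithm with $S$ states and regret at most $R$ on every instance of $\mathcal F(K,\eta)$ satisfies*

$$S\gtrsim\min\left\{\frac{K^2}{\eta},\ \frac{K}{\eta^2\log^7T}\sqrt{\frac KR}\right\}.$$

### 5.1 Markov Chains with One Parameter

A *$\theta$-chain of degree $m$* is a finite Markov chain that, for every real $\theta$, almost surely reaches an absorbing state, called a *sink*. Exactly $m$ of its non-sink rows are designated to have the form $\sigma(\theta)p_1+(1-\sigma(\theta))p_0$, with fixed probability vectors $p_0,p_1$. All other rows are independent of $\theta$. We write $Z$ for the sink reached.

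For any finite absorbing chain with differentiable transition matrix $P$, let $V(s)=\mathbb E_s\,q(Z)$ for a fixed function $q$ on the sinks. Let $G(s)$ be the expected number of visits to the non-sink state $s$. Differentiating $V=PV$ gives

$$\partial_\theta\,\mathbb E\,q(Z)=\sum_sG(s)\sum_z\partial_\theta P(s,z)\,V(z).\tag{1}$$

**Lemma 5.2.** *In a $\theta$-chain with $0\le q\le1$, each state contributes at most $1$ to (1) in absolute value. In particular $|\partial_\theta\mathbb E\,q(Z)|\le m$.*

*Proof.* Let $e_s$ be the probability of never returning to $s$, so that $G(s)\le1/e_s$. We have $|\partial_\theta P(s,z)|\le P(s,z)$ and $\sum_z\partial_\theta P(s,z)=0$. Also $|V(z)-V(s)|\le\Pr_z(\text{never visit }s)$. Therefore

$$\Big|\sum_z\partial_\theta P(s,z)V(z)\Big|\le\sum_zP(s,z)\,|V(z)-V(s)|\le e_s.\qquad∎$$

**Definition 5.3.** A *probe* $(w,B,q)$ consists of a nonnegative measure $w$ on the non-sink states, a set $B$ of sinks called its *territory*, and a function $q$ from the sinks to $[-1,1]$ that is constant outside $B$. Its *mass* is $|w|=\sum_sw(s)$. Its *slope* is $\partial_\theta\sum_sw(s)\,\mathbb E_s\,q(Z)$, with $w$ and $q$ held fixed. It is *light* at $\theta$ if

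$$\sum_sw(s)\,\Pr\nolimits_s\big(Z\notin B\text{ or }q(Z)\ne0\big)\le1.$$

The next lemma is our main tool. It matters that the function $u$ is fixed in advance, whereas the probes may be chosen afresh for each $\theta$.

**Lemma 5.4.** *Every $\theta$-chain of degree $m$ has a nondecreasing function $u:\mathbb R\to[0,m]$ with the following property. Let $M\ge\max\{m,3\}$ and $0<y\le M$. Take any $k$ probes that are light at $\theta_0$, have disjoint territories, and each have mass at most $M$. Then their slopes at $\theta_0$ satisfy*

$$\sum_{a=1}^k|\mathrm{slope}_a|\lesssim\log^2M\left(\frac{k\log M}{y}+u(\theta_0+y)-u(\theta_0-y)\right).$$

*Proof.* Let $Q$ be the transition matrix restricted to the non-sink states. By Fact 3.3, $(1+e^\theta)^m\det(I-Q)$ is a nonzero polynomial in $e^\theta$ with nonnegative coefficients and degree at most $m$. Its logarithm $\psi(\theta)$ is therefore convex, with derivative in $[0,m]$. Take $u=\psi'$, and put

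$$\Gamma=\frac{k\log(1+M)}{y}+u(\theta_0+y)-u(\theta_0-y).$$

*Step 1: a reduction.* For a probe $(w,B,q)$, let $C=\{z\in B:q(z)=0\}$, and let $c\in[-1,1]$ be the value of $q$ outside $B$. Then

$$q=c-c\,\mathbf 1_B+(\mathbf 1_C+q^+\mathbf 1_B)-(\mathbf 1_C+q^-\mathbf 1_B).$$

So it suffices to treat functions $r_a$ with $\mathbf 1_{C_a}\le r_a\le\mathbf 1_{B_a}$ in place of $q_a$. After splitting the probes by the sign of the slope, it suffices to prove

$$\Big|\sum_a\partial_\theta\sum_sw_a(s)\,\mathbb E_s\,r_a(Z)\Big|\lesssim\Gamma\log^2M\quad\text{at }\theta_0.\tag{2}$$

Define the $k\times k$ matrix

$$A_{ab}(\theta)=|w_a|\,\mathbf 1\{a=b\}-\sum_sw_a(s)\,\mathbb E_s\,r_b(Z).$$

The left side of (2) is $|\operatorname{tr}A'(\theta_0)|$. Disjointness gives $\sum_br_b\le1$, so $A$ has nonpositive off-diagonal entries and nonnegative row sums. Its diagonal entries are at most $M$ for all $\theta$, and at most $1$ at $\theta_0$ by lightness. In the maximum absolute row sum norm, $\|A(\theta_0)\|\le2$. Lemma 5.2, applied to sums of the $r_b$, gives $\|A'\|\le2M^2$.

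*Step 2: a convex function.* For $0\le t\le1/4$, put $v_t(\theta)=\log\det(I+tA(\theta))$. By Gershgorin's theorem, the eigenvalues of $A$ have nonnegative real part and modulus at most $2M$. Hence

$$0\le v_t(\theta)\le k\log(1+M)\quad\text{for all }\theta.$$

Let $W_{as}=w_a(s)$, and let $F_{sb}=\sum_{z\text{ sink}}P(s,z)r_b(z)$. Taking a Schur complement gives

$$\det\begin{pmatrix}I-Q&-F\\-tW&I+t\operatorname{diag}(|w_a|)\end{pmatrix}=\det(I-Q)\det(I+tA).$$

Multiply the $m$ designated rows on the left by $1+e^\theta$. Every negated off-diagonal entry and every row sum is then a nonnegative combination of $1$ and $e^\theta$. By Fact 3.3, $\psi+v_t$ is convex. Consequently

$$v_t'(\theta_0)+\psi'(\theta_0)\le\frac{(\psi+v_t)(\theta_0+y)-(\psi+v_t)(\theta_0)}{y}\le\frac{k\log(1+M)}y+\psi'(\theta_0+y).$$

Together with the corresponding inequality on the left of $\theta_0$, this gives $|v_t'(\theta_0)|\le\Gamma$ for all $t\in[0,1/4]$.

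*Step 3: extracting the trace.* At $\theta_0$,

$$v_t'=\sum_{n\ge1}(-1)^{n-1}t^n\operatorname{tr}(A^{n-1}A').$$

The $n$-th term is at most $kM^22^{-n}$ in absolute value. The terms beyond $N=\lceil3\log_2M\rceil$ therefore sum to at most $k/M\le\Gamma$. The first $N$ terms form a polynomial in $t$ that is bounded by $2\Gamma$ on $[0,1/4]$. By Fact 3.4, its derivative at $0$ satisfies $|\operatorname{tr}A'|\le16N^2\Gamma$. This proves (2). ∎

### 5.2 Excursions between the Good Arms

Fix an algorithm and parameters as in Theorem 5.1. Give arm $i$ mean $\sigma(\theta)$, give arm $j$ mean $\sigma(\phi)$, and make the other arms poor.

**Stopping.** Let the algorithm run without a time limit, but stop it at random. After a pull of $i$ or $j$, stop with probability $3/T$. After a pull of a poor arm, stop with probability $1/(40R)$, which is at least $3/T$. The run ends in a sink $\star$ if its last pull was $j$, and in a sink $\dagger$ otherwise.

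This is a $\theta$-chain. Whatever $\theta$ and $\phi$ are, the expected number of poor pulls is at most $40R$. Let $f(\theta,\phi)$ be the probability of ending in $\star$, and let $V(s)$ be that probability starting from $s$.

**Blocks.** Let $2^D\le K-1<2^{D+1}$. Fix an ordered list of $2^D$ arms that contains $j$ but not $i$. For $0\le d\le D$, cut the list into consecutive *blocks* of size $2^d$, and let $J_d$ be the block containing $j$. Thus $J_0=\{j\}$ and $J_D$ is the whole list.

**Excursions.** An *excursion* starts at a state of $\Omega_i$ and runs until the chain enters $\Omega_j\cup\{\dagger\}$. Its *outcome* is $(z,\ell)$, where $z$ is the endpoint and $\ell$ is the *level*. The level is $0$ if $z=\dagger$. Otherwise it is the largest $d$ such that no arm of $J_d\setminus\{j\}$ was pulled.

A state of $\Omega_i$ is *dedicated to $j$* if an excursion from it has level $D$ with probability more than $1/2$. Otherwise it is *shared*. For fixed $i$, $\theta$ and list,

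$$\text{each state is dedicated to at most one arm of the list.}\tag{3}$$

This is trivial when $D=0$. When $D\ge1$, level $D$ means that $j$ is the first listed arm to be reached. These events are disjoint, and the run up to that moment does not depend on which listed arm is good.

Now view the run as a sequence of *moves*. From a shared state, a move is a whole excursion. From any other state, it is a single step. Let $G(s)$ be the expected number of moves made from $s$.

For $0\le d\le D+1$ and an interval $I$, let $\lambda_d(I)$ be the expected number of excursion moves that start at a state with $V(s)\in I$ and have level less than $d$. Write $\lambda_d=\lambda_d([0,2))$. Then $\lambda_0=0$, and

$$\lambda_d\le1+\mathbb E[\text{pulls of }J_d\setminus\{j\}]\quad(d\le D),\qquad\lambda_{D+1}\le2\lambda_D\le T.\tag{4}$$

The first bound holds because the moves do not overlap and at most one ends in $\dagger$. The second follows from the definition of a shared state and from $2(1+40R)\le T$.

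**One chain for each block.** For a block $J$ of size $2^d$, define a $\theta$-chain $\mathcal M_J$. It runs the stopped algorithm, with arm $i$ at mean $\sigma(\theta)$ and the arms outside $J\cup\{i\}$ poor, until it enters $\Omega_J\cup\{\dagger\}$. It also records the largest $\ell\in\{d,\dots,D\}$ such that no arm of the size-$2^\ell$ block containing $J$ has been pulled. The record starts at $D$. The sinks are $\dagger$ and the pairs $(z,\ell)$ with $z\in\Omega_J$.

The chain $\mathcal M_J$ has degree at most $(D+1)|\Omega_i|$. It depends neither on $\phi$ nor on which $j\in J$ is good. For $j\in J$, every excursion outcome of level at least $d$ is a sink of $\mathcal M_J$, reached with the same probability for all $\theta$. (When $d=0$, we identify $(\dagger,0)$ with $\dagger$.)

**Lemma 5.5.** *Fix $i$, the list, $\theta$ and $\phi$. For each listed arm $j$ and each $0\le d\le D$, there are $k_d\lesssim1+\sqrt{\lambda_{d+1}}$ probes in $\mathcal M_{J_d}$, light at $\theta$ and each of mass at most $T$, with the following properties.*

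1. *If $X_d$ is the sum of their absolute slopes, then*
$$|\partial_\theta f|\le\#\{\text{states dedicated to }j\}+12\sum_{d=0}^DX_d.$$
2. *For a block $J$ of size $2^d$, the probes with index $d$ belonging to all $j\in J$ split into $O(\log T)$ families, each with disjoint territories.*

*Proof.* Freeze the set of dedicated states at the given $\theta$, and apply (1) to the chain of moves. A dedicated state starts no more moves than it has visits in the original chain, so it contributes at most $1$ by Lemma 5.2. The remaining contribution is

$$\sum_{s\text{ shared}}G(s)\,\partial_\theta\mathbb E_sV(z),\tag{5}$$

where $z$ is the endpoint of the excursion and the function $V$ is held fixed.

*Construction.* Consider the half-open dyadic subintervals of the root $[0,2)$. Write $\hat I$ for the parent of $I$, and $3I$ for the union of $I$ and its two adjacent translates. Put $d(\text{root})=0$, and for every other interval put

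$$d(I)=\max\{d\le D+1:\ |I|\,\lambda_d(I)\le1\}.$$

Then $d(I)\ge d(\hat I)$. By (4), $d(I)=D+1$ once $|I|\le1/T$. Define

$$C_I=\{(z,\ell):V(z)\in3I,\ \ell\ge d(I)\},\qquad\tau_I(z,\ell)=\begin{cases}V(z)&(z,\ell)\in C_I,\\ \text{midpoint of }I&\text{otherwise.}\end{cases}$$

We have $C_I\subseteq C_{\hat I}$. At the root, $\tau_I(z,\ell)=V(z)$ for every outcome. When $d(I)=D+1$, the function $\tau_I$ is constant.

For each $I$ with $d(\hat I)=d\le D$, form the probe

$$w_I(s)=\frac{|I|}2\,G(s)\,\mathbf 1\{s\text{ shared},\ V(s)\in I\},\qquad B_I=C_{\hat I},\qquad q_I=\frac{\tau_{\hat I}-\tau_I}{6|I|}.$$

Its mass is at most $T$ by (4). Both $\tau_I$ and $\tau_{\hat I}$ take values in $3\hat I$, so $|q_I|\le1$. Moreover $q_I$ vanishes on $C_I$ and is constant outside $B_I$.

All outcomes in $B_I$ have level at least $d$. We may therefore regard this as a probe in $\mathcal M_{J_d}$, extending $q_I$ by its constant value to the other sinks. Doing so leaves $\mathbb E_sq_I$ unchanged for all $\theta$.

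For each shared $s$, telescope $\tau_{\hat I}-\tau_I$ along the intervals containing $V(s)$. This shows that (5) equals $12\sum_I\mathrm{slope}_I$, which proves property 1.

*Lightness.* The value $V$ is a martingale along the moves. Hence $\operatorname{dist}(V,I)$ is a submartingale whose total expected increase is at most $1$. A move starting with $V\in I$ cannot decrease this distance, and it increases the distance by at least $|I|$ if it leaves $3I$. The expected number of moves from $I$ that leave $3I$ is thus at most $1/|I|$. It follows that

$$\sum_sw_I(s)\,\Pr\nolimits_s(\text{outcome}\notin C_I)\le\frac{|I|}2\Big(\lambda_{d(I)}(I)+\frac1{|I|}\Big)\le1.$$

*Counting.* A non-root interval $\hat I$ with $d(\hat I)=d\le D$ has $|\hat I|\,\lambda_{d+1}(\hat I)>1$. So there are at most $\min\{2^{n+1},2^{-n}\lambda_{d+1}\}$ such intervals of length $2^{-n}$. Summing over $n$ gives $k_d\lesssim1+\sqrt{\lambda_{d+1}}$.

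*Disjointness.* Classify the probes by the length of $\hat I$, by its position modulo 3, and by which child $I$ is. There are $O(\log T)$ classes. Within a class, probes for the same $j$ have disjoint triples $3\hat I$, and hence disjoint territories. Probes for different $j\in J$ occur only when $d\ge1$, and then their territories have endpoints in different sets $\Omega_j$. This proves property 2. ∎

### 5.3 Averaging over the Instance

*Proof of Theorem 5.1.* We may assume $S\le K^2/\eta\le T^2$. Write $L=\log T$.

Suppose first that $\theta,\phi\in[0,1]$ and $|\theta-\phi|=6\eta$. Since $1/6\le\sigma'\le1/4$ on $[0,1]$, the instance belongs to $\mathcal F(K,\eta)$. In the first $T$ steps, the algorithm pulls the second-best arm at most $R/\eta$ times and poor arms at most $4R$ times, in expectation. The stopped run survives $T$ pulls with probability at most $e^{-3}$. So its last pull is suboptimal with probability at most

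$$e^{-3}+\frac3T\cdot\frac R\eta+\frac{4R}{40R}\le\frac14.$$

For every $i\ne j$ and $\phi\in[1/4,3/4]$, we conclude that

$$\int_{-6\eta}^{6\eta}|\partial_\theta f(\phi+x,\phi)|\,dx\ge\frac12.\tag{6}$$

Now fix $x$ and choose the instance at random. Take a uniformly random ordering of the arms. Its first arm is $i$, and its next $2^D$ arms form the list. Independently, choose $j$ uniformly from the list and $\phi$ uniformly from $[1/4,3/4]$. Put $\theta=\phi+x$.

We have $\mathbb E|\Omega_i|=S/K$ and $2^D\ge K/2$. By (3), the expected number of states dedicated to $j$ is at most $2S/K^2$.

Given $i,j,\phi$, the set $J_d\setminus\{j\}$ is a uniformly random set of $2^d-1$ poor arms, and the law of the run does not depend on it. The run makes at most $40R$ poor pulls in expectation, and $R\ge K$. So (4) gives $\mathbb E\lambda_{d+1}\lesssim2^dR/K$ for all $d\le D$. By Jensen's inequality,

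$$\mathbb E\,k_d\lesssim\sqrt{2^dR/K}.$$

Fix $d$, and condition on the ordering and on the block $J=J_d$. This fixes the chain $\mathcal M_J$ and its function $u$. It leaves $j$ uniform in $J$, and leaves $\theta$ independent of $j$ with density at most $2$. Since $u$ is nondecreasing with values in $[0,(D+1)|\Omega_i|]$, the conditional expectation of $u(\theta+y)-u(\theta-y)$ is at most $4y(D+1)|\Omega_i|$.

For each $\theta$, apply Lemma 5.4 with $M=T^3$ to each of the $O(L)$ families in Lemma 5.5(2). These families contain the probes of all $2^d$ arms of $J$. Dividing by $2^d$ and taking expectations gives, for any fixed $0<y\le T^3$,

$$\mathbb E X_d\lesssim L^2\left(\frac{L\,\mathbb Ek_d}{y}+\frac{L}{2^d}\cdot\frac{y(D+1)S}{K}\right)\lesssim L^3\left(\frac{\sqrt{2^dR/K}}{y}+\frac{LyS}{2^dK}\right).$$

Choose $y^2=2^{3d/2}\sqrt{RK}/(LS)$, which is within the allowed range. Then

$$\mathbb EX_d\lesssim2^{-d/4}L^{7/2}(S/K)^{1/2}(R/K)^{1/4}.$$

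Summing over $d$ in Lemma 5.5(1), we obtain for every $x$

$$\mathbb E\,|\partial_\theta f(\phi+x,\phi)|\lesssim\frac S{K^2}+L^{7/2}\Big(\frac SK\Big)^{1/2}\Big(\frac RK\Big)^{1/4}.$$

By (6), one of the two terms on the right is $\gtrsim1/\eta$. These two alternatives are the two bounds in the theorem. ∎

## 6 Gap-Dependent and Worst-Case Regret

*Proof of Theorem 1.1.* For (I), apply Theorem 4.1 with the stated $\epsilon$, and consider a suboptimal arm with $\Delta_i<\epsilon$.

- If $\epsilon=\Delta_0$, there is no such arm.
- If $\epsilon=T^{-1/2}$, then $T\Delta_i\le1/\Delta_i\le H$.
- If $\epsilon=K/T$, then $T\Delta_i\le K\le2H$.

In every case the regret is $O(U)$.

For (II), note first that $S\ge K$. Otherwise some arm is never pulled. Giving it mean $1/2$ and all other arms mean $1/4$ would cause regret $T/4\ge4\rho K>\rho H$.

Set $\eta=240\rho\epsilon$. If $\eta>1/24$, then $S^*\le K/\epsilon^2\lesssim\rho^2K$, and we are done. Otherwise every instance of $\mathcal F(K,\eta)$ has $\Delta\ge\Delta_0$, and the regret on it is at most $R=\rho(4K+1/\eta)$. From $\epsilon\ge K/T$ and $\epsilon^2\ge1/T$ we get $K\le R\le\eta T/30$. We also have $K/R\ge\min\{1,K\epsilon\}/(5\rho)$. Theorem 5.1 now gives

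$$S\gtrsim\min\left\{\frac{K^2}{\rho\epsilon},\ \frac{K\sqrt{\min\{1,K\epsilon\}}}{\rho^{5/2}\epsilon^2\log^7T}\right\}\ge\frac{S^*}{\rho^{5/2}\log^7T}.\qquad∎$$

*Proof of Theorem 1.2.* For the lower bound, apply Theorem 5.1 with $\eta=30R/T$. For the upper bound, apply Theorem 4.1 with $\epsilon=R/T$. The regret is $O(KT\log T/R+R)$, which is $O(R)$ when $R\ge\sqrt{KT\log T}$. ∎

## 7 Conclusion

For randomized algorithms with a known horizon and no free clock, and for $K\le T/\log^3T$, we determined the space needed for the regret bound of Liau et al. to within $O(\log\log T)$ bits. It is the space of one arm index, one counter, and the cheaper of a second index and a threshold.

Three questions remain. For near-minimax regret with $T^{1/5}\le K\le T/\log^3T$, our bounds leave a gap between $\widetilde\Omega(K^{1/4}T^{3/4})$ and $\widetilde O(\min\{K^{3/2}T^{1/2},T\})$ states. We have not matched the lower bound with a deterministic algorithm, or with one that does not know $T$. Finally, our lower bound does not cover algorithms that can read the time for free.

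## A Discussion of the Hard Instances

The two terms of Theorem 5.1 correspond to two strategies: remember both good arms, or search for them repeatedly. In the range below, no better bound can come from these instances, apart from logarithmic factors.

**Proposition A.1.** *Let $0<\eta\le1/24$ and $(K+1/\eta)\log^2T\le R\le\min\{K/\eta^2,\eta T/30\}$. Regret $O(R)$ on $\mathcal F(K,\eta)$ can be attained with $\widetilde O\big(\min\{K^2/\eta,\ K\eta^{-2}\sqrt{K/R}\}\big)$ states.*

*Proof.* Algorithm 1 with $\epsilon=\eta$ attains the first term. For the second, let $\beta$ be the largest power of two not exceeding $\eta\sqrt{R/K}/\log T$, so that $\eta/2<\beta\le1$. As before, test errors contribute $O(1)$ regret.

The algorithm *locates* the first or last good arm by scanning from the corresponding end of $[K]$. It uses $\mathrm{Test}(\cdot,1/4,1/4)$ with reference $0$, so one search costs regret $O(K\log T)$.

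It begins by locating the first good arm. On that arm alone, it runs the exploration passes $g=1,\frac12,\dots,2\beta$ with a numerical reference. This costs a further $O(\eta\beta^{-2}\log T)$. It yields a multiple $\nu$ of $\beta/2$ that is within $5\beta$ of both good means.

To *toss* a good arm with mean $\mu$, the algorithm locates it and runs a single walk of $\mathrm{Test}(\cdot,-\beta/2,\beta)$ against $\nu$. The toss is heads if the walk ends at the top. By Fact 3.2, the probability of heads is $\sigma(\xi(\mu))$, where $\xi=O(1)$ and $\xi'\ge4/\beta$ for $|\mu-\nu|\le\min\{5\beta,1\}$. The two coins therefore differ in bias by at least some fixed power of two $\alpha=\Theta(\eta/\beta)$. Each toss costs $O(K\log T+\eta/\beta^2)$.

The algorithm compares the two coins by $\mathrm{Test}(\cdot,-\alpha/2,\alpha)$, using one as the reference for the other. It then locates the winner and plays it forever. The comparison takes $O(\beta^2\eta^{-2}\log T)$ tosses in expectation, so the total regret is

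$$O\big(K\beta^2\eta^{-2}\log^2T+\eta^{-1}\log T\big)=O(R).$$

The current arm, the number $\nu$, the inner walk and the outer walk take $K$, $O(1/\beta)$, $O(1/\beta)$ and $O(\beta/\eta)$ values. All other variables take polylogarithmically many values. The total is $\widetilde O(K/(\beta\eta))$ states, as claimed. ∎

## References

- A. Agarwal, S. Khanna and P. Patil. A sharp memory-regret trade-off for multi-pass streaming bandits. *COLT*, 2022.
- P. Auer, N. Cesa-Bianchi and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning* 47, 2002.
- T. Berg, O. Ordentlich and O. Shayevitz. Statistical inference with limited memory: a survey. arXiv:2312.15225, 2023.
- P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.
- S. Chaiken. A combinatorial proof of the all minors matrix tree theorem. *SIAM J. Algebraic Discrete Methods* 3, 1982.
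- T. M. Cover. A note on the two-armed bandit problem with finite memory. *Information and Control* 12, 1968.
- T. M. Cover and M. E. Hellman. The two-armed-bandit problem with time-invariant finite memory. *IEEE Trans. Information Theory* 16, 1970.
- M. E. Hellman and T. M. Cover. Learning with finite memory. *Annals of Mathematical Statistics* 41, 1970.
- R. Huang, Z. Lyu, X. Zhu and Z. Huang. Few batches or little memory, but not both: simultaneous space and adaptivity constraints in stochastic bandits. arXiv:2603.13742, 2026.
- F. T. Leighton and R. L. Rivest. Estimating a probability using finite memory. *IEEE Trans. Information Theory* 32, 1986.
- S. Li, L. Zhang, J. Wang and X.-Y. Li. Tight memory-regret lower bounds for streaming bandits. arXiv:2306.07903, 2023.
- D. Liau, E. Price, Z. Song and G. Yang. Stochastic multi-armed bandits in constant space. *AISTATS*, 2018. arXiv:1712.09007.
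- X. Liu and J. Y. Halpern. Bounded rationality in Las Vegas: probabilistic finite automata play multi-armed bandits. *UAI*, 2020. arXiv:2006.16950.
- A. Maiti, V. Patil and A. Khan. Multi-armed bandits with bounded arm-memory: near-optimal guarantees for best-arm identification and regret minimization. *NeurIPS*, 2021.
- A. Roy Chaudhuri and S. Kalyanakrishnan. Regret minimisation in multi-armed bandits using bounded arm memory. *AAAI*, 2020.
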